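\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{{\mathbb E}}
\newcommand{\pp}{{\mathbb P}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\cale}{{\mathcal E}}
\newcommand{\calf}{{\mathcal F}}
\newcommand{\calc}{{\mathcal C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{Lyapunov Multiplicities and Gaps\\ for Irreducible Zero Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study products of i.i.d.\ real $d\times d$ matrices with a fixed irreducible zero pattern. The nonzero entries are independent, with bounded densities and finite first moments. Their signs are arbitrary, and the matrices may be singular. We prove that the sparsity graph determines all Lyapunov multiplicities: the number of finite exponents is the largest number of vertices covered by disjoint cycles, and each has multiplicity equal to the period. We also bound the first gap from below in terms of the graph and two parameters of the entry laws. For standard Gaussian entries, the smallest first gap among irreducible patterns with a nonzero diagonal entry has exact order $1/(d^2\log d)$. For these entries and every irreducible pattern, the $k$th gap between distinct exponents is at least $d^{-Ck}$.
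\end{abstract}

\section{Introduction}

The Lyapunov exponents of a random matrix product describe its growth, and the gaps between them describe how fast it forgets its initial condition. For invertible matrices, the theorems of Guivarc'h--Raugi \cite{gr} and Goldsheid--Margulis \cite{gm} give conditions for the gaps to be positive, but no estimate of their size. The purpose of this paper is to find out what the zero pattern of the matrices says about these gaps.

Let $(A_n)_{n\ge1}$ be i.i.d.\ real $d\times d$ matrices with $\E\log^+\|A_1\|<\infty$. Norms are Euclidean, and $s_1\ge s_2\ge\cdots$ denote singular values. The Lyapunov exponents, repeated according to multiplicity, are the almost sure limits
\[
\gamma_i:=\lim_{n\to\infty}\frac1n\log s_i(A_n\cdots A_1)\in[-\infty,\infty),\qquad i\in[d]:=\{1,\dots,d\}.
\]
The \emph{sparsity graph} $G$ has vertex set $[d]$, with an edge $j\to i$ whenever $A_1(i,j)$ is not identically zero.

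If $G$ is not strongly connected, the product is block triangular, and a lemma of Furstenberg and Kifer \cite{fk} reduces it to its diagonal blocks; see also \cite{gmo,hen}. Rastegar \cite{ras} develops this reduction into bounds on $\gamma_1$ for sparse patterns with limited feedback, and names directed cycles and cancellations as the next difficulties. We treat the strongly connected case, in which no triangular reduction is left and both difficulties are present.

The closest quantitative results concern noise that fills the whole matrix or a whole block. Newman \cite{new} computed the exponents of full Gaussian matrices, whose first gap has order $1/d$. Atnip, Froyland, Gonz\'alez-Tokman and Quas \cite{afgq} and Bednarski, DeWitt and Quas \cite{bdq} proved that absolutely continuous noise opens all gaps, with constants depending on the dimension. Drogin \cite{dro}, building on an entropy formula of Lessa \cite{les}, obtained bounds of order $1/d$ for Gaussian perturbations of all entries and for the block Anderson model with GOE blocks. His method estimates the density of a product on the ambient group, and in these models a bounded number of factors suffices. A sparse matrix may contain only $O(d)$ random entries, and its products need not be invertible. We know of no earlier gap estimate that is polynomial in $d$ for general patterns.

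Our results are stated in Section~\ref{patterns}, for independent entries with bounded densities and finite first moments. Theorem~\ref{th-mult} determines all multiplicities, Theorem~\ref{th-gap} bounds the first gap, and Theorem~\ref{th-sharp} shows that this bound has the right order in the worst case for Gaussian patterns with a loop. Section~\ref{minors} controls cancellations by means of disjoint paths. Section~\ref{energy} contains the main argument, which compares a gap with the logarithmic energy of a measure-valued martingale. Section~\ref{extremal} constructs the extremal pattern.

\section{Irreducible zero patterns}\label{patterns}

Throughout, $d\ge2$, loops are allowed in $G$, and $c,C,C_1,\dots$ are positive \emph{absolute} constants. We assume:
\begin{itemize}
\item[(H)] The graph $G$ is strongly connected. The entries of $A_1$ on the edges of $G$ are independent. For some $M\ge3$, each has a density bounded by $M$ and satisfies $\E|A_1(i,j)|\le M$.
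\end{itemize}
The entries need not be centered or identically distributed.

Let $p$ be the period of $G$, that is, the greatest common divisor of its cycle lengths. The vertices split into classes $\calc_t$, indexed by $t$ modulo $p$, such that all edges from $\calc_t$ lead to $\calc_{t+1}$. We use three more parameters:
\begin{itemize}
\item $r$ is the largest number of vertices covered by vertex-disjoint directed cycles. A cycle visits all classes equally often, so $\rho:=r/p$ is an integer.
\item $\Delta$ is the maximal out-degree.
\item $\kappa$ is the least positive integer such that, for all $t$, there is a walk of length $\kappa$ from each vertex of $\calc_t$ to each vertex of $\calc_{t+\kappa}$.
\end{itemize}
Classically $\kappa\le d^2$, and $\kappa\le2d$ if $G$ has a loop \cite[Chapter~3]{br}. Clearly $|\calc_t|\le\Delta^\kappa$.

To measure the randomness of the entries, let $\sigma,\sigma_*\in(0,1]$ be any numbers such that
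\begin{equation}\label{sigma}
d_{\rm TV}(A_1x,e^{\sigma}A_1x)\le\tfrac12\quad\text{for all }x\in\rr^d,
\qquad d_{\rm TV}(A_1,e^{\sigma_*}A_1)\le\tfrac12,
\end{equation}
where $d_{\rm TV}$ is the total variation distance between laws. Such a $\sigma_*$ exists because dilations act continuously on $L^1$, and $\sigma=\sigma_*$ is always allowed. The relative entropy of $N(0,1)$ with respect to $N(0,e^{2s})$ is at most $s^2$ for $s\ge0$. By Pinsker's inequality, for centered Gaussian entries we may therefore take
\begin{equation}\label{gauss}
\sigma^2=\frac1{2d},\qquad \sigma_*^2=\frac1{2d^2}.
\end{equation}

\begin{theorem}\label{th-mult}
Assume {\rm(H)}. Exactly $r$ of the exponents $\gamma_i$ are finite. They take $\rho$ distinct values $\lambda_1>\cdots>\lambda_\rho$, each with multiplicity $p$. Moreover, with $D:=d\,\sigma_*^{-1}\log M$,
\[
\lambda_k-\lambda_{k+1}\ge D^{-Ck},\qquad 1\le k<\rho.
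\]
\end{theorem}

In particular, the finite exponents are simple if and only if the pattern is primitive. When all diagonal entries are nonzero, simplicity also follows from \cite{gm}.

\begin{theorem}\label{th-gap}
Assume {\rm(H)} and $\rho\ge2$. Then
\[
\lambda_1-\lambda_2\ge\frac{c\,\sigma^2}{\kappa\log(M\Delta)+\log(1/\sigma)}.
\]
\end{theorem}

\begin{theorem}\label{th-sharp}
Let the nonzero entries be independent standard Gaussians, and let $G$ range over the strongly connected graphs on $[d]$ with at least one loop. Then
\[
\frac{c}{d^2\log d}\le\min_G\,(\gamma_1-\gamma_2)\le\frac{C}{d^2\log d}.
\]
\end{theorem}

Constant matrices satisfy no polynomial bound of this kind: the two leading eigenvalues of a primitive zero--one matrix can be exponentially close in $d$. Randomness on the existing edges is enough to make the gap polynomial.

\subsection{The theorems in practice}

\begin{example}[A singular pattern]
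Let $G$ consist of directed cycles of lengths $4$ and $6$ sharing one vertex. Then $d=9$, $r=6$ and $p=2$. Under {\rm(H)}, the spectrum consists of three distinct double exponents and three copies of $-\infty$.
\end{example}

\begin{example}[Gaussian patterns]
Take standard Gaussian entries on a primitive pattern. Since $d\le\Delta^\kappa$, Theorem~\ref{th-gap} and \eqref{gauss} give
\begin{equation}\label{gaussgap}
\gamma_1-\gamma_2\ge\frac{c}{d\,\kappa\log(3\Delta)}.
\end{equation}
This is at least $c/(d^3\log d)$ for every primitive pattern, and at least $c/d^2$ for tridiagonal matrices.
\end{example}

\begin{example}[Directed polymers]
Let $G$ be the nearest-neighbor torus $(\mathbb Z/N\mathbb Z)^h$ with all loops, and put standard log-normal weights on its $e(G)$ edges. Pinsker's inequality allows $\sigma^2=1/e(G)$, and $\kappa\le hN$. Hence $\gamma_1-\gamma_2\ge c(h)N^{-h-1}$. By \cite[Theorem~8]{gg}, the normalized vectors $A_n\cdots A_1x$ and $A_n\cdots A_1x'$, for strictly positive $x,x'$, almost surely approach each other at an exponential rate of at least $\gamma_1-\gamma_2$. So the polymer forgets its initial condition at a rate polynomial in $1/N$, in every dimension $h$.
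\end{example}

\section{Minors and disjoint paths}\label{minors}

From now on we regard $A_t$ as a map $\rr^{\calc_{t-1}}\to\rr^{\calc_t}$. These maps are independent, and their laws are $p$-periodic in $t$. Put
\[
X(a,b):=A_b\cdots A_{a+1},\qquad N_m(a,b):=\log\|\Lambda^mX(a,b)\|,
\]
where $\Lambda^m$ is the exterior power and $N_0=0$. By Kingman's theorem, $N_m(0,n)/n$ converges almost surely to $\Gamma_m:=\lim\E N_m(0,n)/n$. Removing the first factor cannot decrease this limit. By periodicity, it is therefore the same for all $p$ starting classes. The nonzero singular values of the original product are those of its $p$ restrictions taken together. Its finite spectrum thus consists of $p$ copies of the finite numbers $\lambda_m:=\Gamma_m-\Gamma_{m-1}$. We write $g_m:=\lambda_m-\lambda_{m+1}\ge0$.

A \emph{linking} from $I\subset\calc_a$ to $J\subset\calc_b$, where $|I|=|J|=m$, is a family of $m$ walks of length $b-a$ from $I$ to $J$, no two of which occupy the same vertex at the same time. By the Cauchy--Binet formula, the $(J,I)$ entry of $\Lambda^mX(a,b)$ is a signed sum of distinct monomials, one for each linking; cf.\ \cite{lin}.

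Fix disjoint cycles covering a set $Z$ of $r$ vertices, so that $|Z\cap\calc_t|=\rho$. Moving along these cycles shows that every subset of $Z\cap\calc_t$ both starts and ends linkings of every length.

\begin{lemma}\label{poly}
Let $P$ be a homogeneous polynomial of degree $n$ in independent variables with densities at most $M$, affine in each variable. If $b\ne0$ is one of its coefficients, then $\E|P|^{-1/2}\le M^{2n}|b|^{-1/2}$.
\end{lemma}

\begin{proof}
Each variable $\xi$ satisfies $\sup_z\E|\xi-z|^{-1/2}\le2\sqrt{2M}\le M^2$. Choose $\xi$ in the monomial with coefficient $b$, and write $P=\xi P_1+P_0$. Integrating in $\xi$ gives $\E|P|^{-1/2}\le M^2\E|P_1|^{-1/2}$. The polynomial $P_1$ has degree $n-1$ and has $b$ as a coefficient, so induction applies.
\end{proof}

The next proposition is the analogue for random products of Poljak's formula for the generic rank of powers of a pattern \cite{pol}.

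\begin{proposition}\label{rank}
We have $\Gamma_m>-\infty$ if and only if $m\le\rho$.
\end{proposition}

\begin{proof}
For $m\le\rho$, apply Lemma~\ref{poly} to a minor that has a linking along the cycles. Jensen's inequality gives $\Gamma_m\ge-4m\log M$.

Conversely, let $\Gamma_m>-\infty$. Then linkings of size $m$ and of any length $n$ start in each class. Together they form $pm$ walks that never collide. Let $y_e$ be the number of uses of the edge $e$, divided by $n$. Any limit point of $y$ as $n\to\infty$ is a circulation of total mass $pm$, with flow at most one through each vertex. The polytope of circulations with unit vertex capacities has integral extreme points, and these are unions of disjoint cycles. Hence $pm\le r$.
\end{proof}

It remains to estimate the gaps. Fix $1\le k<\rho$ and an integer $\ell\ge(k+1)\kappa$, and set
\[
K:=(k+1)\,\ell\log(M\Delta).
\]
For $m\le k+1$, a class has at most $e^K$ subsets of size $m$. We call a random variable $\Xi$ \emph{controlled} if $\E e^{c|\Xi|}\le e^{CK}$, and write $\Xi\approx\Xi'$ if $\Xi-\Xi'$ is controlled. By H\"older's inequality, a sum of a bounded number of controlled variables is controlled. Each chain of relations $\approx$ below has absolutely bounded length.

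\begin{lemma}\label{menger}
Let $m\le k+1$. Suppose that an $m$-set $I\subset\calc_a$ starts some linking of length $\ell$, and that an $m$-set $J\subset\calc_{a+\ell}$ ends one. Then there is a linking of length $\ell$ from $I$ to $J$.
\end{lemma}

\begin{proof}
Otherwise, by Menger's theorem, a set $S$ of fewer than $m$ pairs (time, vertex) meets every walk from $I$ at time $a$ to $J$ at time $a+\ell$. One of the $m$ open time intervals $(a+i\kappa,a+(i+1)\kappa)$, $0\le i<m$, contains no point of $S$. Some walk of the linking that starts at $I$ avoids $S$, and so does some walk of the linking that ends at $J$. Follow the first walk until the free interval begins, and pass to the second in $\kappa$ steps. This gives a walk from $I$ to $J$ that avoids $S$, a contradiction.
\end{proof}

On $\Lambda^m\rr^{\calc_t}$, let $\pi_t^+$ be the coordinate projection onto the sets that start a linking of length $\ell$. Let $\pi_t^-$ be the projection onto those that end one.

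\begin{lemma}\label{window}
Let $1\le m\le k+1$ and $\Omega:=\Lambda^mX(a,a+\ell)$. If $\alpha,\beta$ are deterministic linear maps with $\alpha\pi^-_{a+\ell}\ne0$ and $\pi_a^+\beta\ne0$, then
\[
\log\|\alpha\Omega\beta\|\approx\log\|\alpha\pi_{a+\ell}^-\|+\log\|\pi_a^+\beta\|.
\]
\end{lemma}

\begin{proof}
We have $\Omega=\pi_{a+\ell}^-\Omega\pi_a^+$, and summing over linkings gives $\E\|\Omega\|\le e^K(M\Delta)^{m\ell}\le e^{2K}$. This bounds the upper tail.

For the lower tail, choose a set $J$ that ends a linking and a set $I$ that starts one, with
\[
\|\alpha e_J\|\ge e^{-K}\|\alpha\pi_{a+\ell}^-\|,\qquad \|\beta^Te_I\|\ge e^{-K}\|\pi_a^+\beta\|.
\]
Let $y$ and $x$ be the unit vectors along $\alpha e_J$ and $\beta^Te_I$. By Lemma~\ref{menger}, the polynomial $y^T\alpha\Omega\beta x$, of degree $m\ell$, has a coefficient of modulus $\|\alpha e_J\|\,\|\beta^Te_I\|$. Now apply Lemma~\ref{poly}.
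\end{proof}

Noise is used in a similar way to join long products in \cite{afgq}.

\begin{proposition}\label{glue}
Let $1\le m\le k+1$, $b-a\ge\ell$ and $n-b\ge\ell$. Let $\alpha$ be either the identity or $\Lambda^mU_m$, where $U_m$ is an independent standard Gaussian matrix with $m$ rows.
\begin{itemize}
\item[(a)] If $\beta$ is the identity, or $\beta=e_I$ with $I\subset Z\cap\calc_a$, then
\[\log\|\pi_b^+\Lambda^mX(a,b)\beta\|\approx\log\|\Lambda^mX(a,b)\beta\|.\]
\item[(b)] If $\beta$ depends only on $(A_t)_{t\le b}$ and $\pi_b^+\beta\neq0$, then
\[\log\|\alpha\Lambda^mX(b,n)\beta\|\approx\log\|\alpha\Lambda^mX(b,n)\|+\log\|\pi_b^+\beta\|.\]
\item[(c)] $\log\|\alpha\Lambda^mX(a,n)\|\approx\log\|\alpha\Lambda^mX(b,n)\|+N_m(a,b)$.
\item[(d)] If $T\ge\ell$ is a multiple of $p$, then $T\Gamma_m\le\E N_m(0,T)\le T\Gamma_m+CK$.
\end{itemize}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{window} conditionally on everything outside a window of length $\ell$. Its nonvanishing hypotheses hold almost surely, because the minors along the cycles are nonzero.

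For (a), use the last $\ell$ factors twice, with $\pi_b^+$ and with the identity on the left. Here $\|\pi_b^+\pi_b^-\|=1$, since both projections retain the subsets of $Z$. For (b), use the first $\ell$ factors twice, with $\beta$ and with the identity on the right. Part (c) combines (a) and (b).

By (c), $\E N_m(0,iT)\ge i(\E N_m(0,T)-CK)$ for all $i$. Together with subadditivity, this gives (d).
\end{proof}

Part (d) brackets $\Gamma_m$ by a finite product, despite cycles and cancellations. We next show that a gap appears in finite products with high probability. Put
\[
\Phi_m(a,b):=\log\frac{s_m(X(a,b))}{s_{m+1}(X(a,b))}=(2N_m-N_{m-1}-N_{m+1})(a,b)\ge0.
\]

\begin{lemma}\label{time}
Suppose that $p$ divides $\ell$ and $\ell$ divides $T$. For $1\le m\le k$, $a\ge0$ and $h\ge K+\log T$,
\[
T\,g_m\,\Big(\pp\big(\Phi_m(a,a+T)\le h\big)-e^{-h}\Big)\le Ch.
\]
\end{lemma}

\begin{proof}
Relabeling the classes, we may take $a=0$. Write $\Phi=\Phi_m$. All times in this proof are multiples of $\ell$. Let $\Theta$ be the maximum of the quantities
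\[
\Phi(t,t+\ell),\qquad |\Phi(t,t'')-\Phi(t,t')-\Phi(t',t'')|\quad(t<t'<t'')
\]
over times in $[0,T]$. Each is controlled, by Lemma~\ref{window} and Proposition~\ref{glue}(c). Hence $\E e^{c\Theta}\le e^{Ch}$, so $\E\Theta^2\le Ch^2$ and $\pp(\Theta>C_1h)\le e^{-h}$.

Put $h':=(1+C_1)h$. Since $\Phi\ge0$, we have $\Phi(0,t)\le\Phi(0,T)+\Theta$ for $t\le T$. Therefore
\[
q:=\pp\big(\Phi(0,t)\le h'\text{ for all }t\le T\big)\ge\pp\big(\Phi(0,T)\le h\big)-e^{-h}.
\]
We may assume $q>0$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $\Phi(\tau_i,t)>h'$. These times cut $[0,T]$ into $J$ pieces, and independence gives $\pp(J>i)\le(1-q)^i$. Thus $\E J^2\le2/q^2$.

On each piece $\Phi\le h'+2\Theta$, so $\Phi(0,T)\le J(h'+3\Theta)$. By the Cauchy--Schwarz inequality, $\E\Phi(0,T)\le Ch/q$. On the other hand, Proposition~\ref{glue}(d) gives $\E\Phi(0,T)\ge Tg_m-CK$.
\end{proof}

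\section{Gaps and logarithmic energy}\label{energy}

The $k$th gap is the contraction rate on a circle, namely the set of $k$-dimensional spaces lying between given spaces of dimensions $k-1$ and $k+1$. This is the viewpoint of \cite{les,dro}, where the gap is compared with an entropy. We use logarithmic energy instead, and reveal the matrices one column at a time.

The idea is simplest for $k=1$. Dilating $A_t$ shows that the logarithmic growth of a vector must fluctuate. On the other hand, every plane contains a vector whose $j$th coordinate vanishes, and this vector is not affected by the $j$th column of $A_t$. Any fluctuation caused by that column is therefore a \emph{relative} fluctuation of two vectors in the plane. Relative fluctuations produce energy, and the total energy grows no faster than the gap.

\subsection{Energy on the circle}

For $y\in\rr^2\setminus\{0\}$, let $\zeta(y):=(y_1+iy_2)/(y_1-iy_2)$. This point of the unit circle encodes the line through $y$. For a finite signed measure $\mu$ on the circle and for $B\ge1$, define
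\[
\cale(\mu):=\sum_{m\ge1}\frac1m\Big|\int\zeta^m\,d\mu\Big|^2,
\qquad
f_B(y_1,y_2):=\frac12\log\frac{y_1^2+e^{-2B}y_2^2}{e^{-2B}y_1^2+y_2^2}.
\]
As a function of $H=\log|y_1/y_2|$, the quantity $f_B$ is $1$-Lipschitz, and
\begin{equation}\label{trunc}
|f_B|\le B,\qquad |H-f_B|\le\tfrac12\log\big(1+e^{2(|H|-B)}\big).
\end{equation}

\begin{lemma}\label{circle}
{\rm(a)} If $z$ is a standard Gaussian vector in $\rr^2$ and $S$ is invertible, then the law of $\zeta(Sz)$ has energy at most $\log(s_1(S)/s_2(S))$.

{\rm(b)} Let $\varphi_1\neq0$ and $\varphi_2$ be linear forms on $\rr^2$. Let $f$ be the continuous function on the circle with $f(\zeta(y))=f_B(\varphi_1(y),\varphi_2(y))$. If $\mu$ has total mass zero, then
\[
\Big|\int f\,d\mu\Big|^2\le2B\,\cale(\mu).
\]
\end{lemma}

\begin{proof}
(a) Rotations do not change the energy, so we may take $S=\mathrm{diag}(\chi,1)$ with $\chi\ge1$. Then $\zeta(Sz)=(\zeta(z)+a)/(1+a\zeta(z))$, where $a=(\chi-1)/(\chi+1)$. Since $\zeta(z)$ is uniform, the $m$th moment is $a^m$. The energy is
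\[
-\log(1-a^2)=\log\frac{(1+\chi)^2}{4\chi}\le\log\chi.
\]

(b) If the forms are proportional, $f$ is constant. Otherwise $e^{2f}$ is a ratio of positive definite quadratic forms. Each such form is a multiple of $\|y\|^2|1-a\zeta(y)|^2$ for some complex $a$ with $|a|<1$. So $f=\log|w|+\text{const}$, where $w(\zeta)=(1-a\zeta)/(1-b\zeta)$ and $|a|,|b|<1$. Expanding the logarithms and using the Cauchy--Schwarz inequality,
\[
\Big|\int f\,d\mu\Big|^2\le\cale(\mu)\sum_{m\ge1}\frac{|a^m-b^m|^2}{m}
=\cale(\mu)\log\frac{|1-a\bar b|^2}{|1-a\bar b|^2-|a-b|^2}.
\]
The map $w$ sends the unit circle to the circle with center $(1-a\bar b)/(1-|b|^2)$ and radius $|a-b|/(1-|b|^2)$. The last fraction therefore equals $(1+\chi)^2/(4\chi)$, where $\chi=\max|w|/\min|w|$. Its logarithm is at most $\log\chi=\max f-\min f\le2B$.
\end{proof}

\subsection{Proof of Theorems~\ref{th-mult} and~\ref{th-gap}}

We treat all gaps by one argument, with the following parameters.
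\begin{itemize}
\item If $k=1$, take $\ell=2\kappa$ and $T=0$.
\item If $k\ge2$, assume inductively that $g_{k-1}>0$. Take $\ell=p(k+1)\kappa$ and $\sigma=\sigma_*$, and let $T$ be a positive multiple of $\ell$, to be chosen.
\end{itemize}
We will also choose $B\ge K$. Neither $B$ nor $T$ will depend on the time horizon $n$.

\medskip\noindent\emph{Step 1: the total energy.}
Let $v_1,\dots,v_{k+1}$ be distinct coordinate vectors indexed by $Z\cap\calc_0$, and put $V_m:=[v_1,\dots,v_m]$. Let $U$ be an independent standard Gaussian $k\times|\calc_n|$ matrix. Denote its first $m$ rows by $U_m$ and its last row by $u$. With $X=X(0,n)$, define
\begin{gather*}
y:=\big(\det(UX[V_{k-1},v_k]),\ \det(UX[V_{k-1},v_{k+1}])\big),\\
Y:=\log|\det(UXV_k)|-\log|\det(U_{k-1}XV_{k-1})|.
\end{gather*}
Empty determinants equal one. The determinants are integrable and Lemma~\ref{poly} applies to them, so $Y\in L^2$.

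Number the columns of $A_1,\dots,A_n$ chronologically. Let $\calf_s$ be generated by the first $s$ columns, and let $\nu_s$ be the conditional law of $\zeta(y)$ given $\calf_s$. Each Fourier coefficient of $\nu_s$ is a martingale. With $\epsilon_s:=\E\,\cale(\nu_s-\nu_{s-1})$, orthogonality of increments gives
\begin{equation}\label{orth}
\E\,\cale(\nu_{s'}-\nu_{s-1})=\epsilon_s+\dots+\epsilon_{s'},\qquad \sum_s\epsilon_s\le\E\,\cale(\nu_{\rm end}),
\end{equation}
where $\nu_{\rm end}$ is the law given all of $A_1,\dots,A_n$.

Put $\omega_m:=\|Xv_1\wedge\dots\wedge Xv_m\|$. Let $S$ be the lower right $2\times2$ block of the triangular factor in the QR decomposition of $XV_{k+1}$. Condition on $X$ and on $UXV_{k-1}$. Then $y$ is a multiple of $S^Tz$, with $z$ standard Gaussian. Moreover,
\[
\|S\|\le\|\Lambda^kX\|/\omega_{k-1},\qquad |\det S|=\omega_{k+1}/\omega_{k-1}.
\]
By Lemma~\ref{circle}(a), $\cale(\nu_{\rm end})\le2N_k(0,n)-\log\omega_{k-1}-\log\omega_{k+1}$. Proposition~\ref{glue}(b) gives $\log\omega_m\approx N_m(0,n)$. Hence
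\begin{equation}\label{budget}
\sum_s\epsilon_s\le ng_k+o(n).
\end{equation}

\medskip\noindent\emph{Step 2: fluctuations of $Y$.}
Let $\delta_s:=\E(\,\cdot\,|\calf_s)-\E(\,\cdot\,|\calf_{s-1})$. This is an orthogonal projection in $L^2$. Since the columns are independent, it annihilates every variable that does not depend on column $s$.

Fix $t$ and condition on $A_1,\dots,A_{t-1}$. The variable $\xi:=\E(Y|A_1,\dots,A_t)$ is then a function of $A_t$, and it increases by $\sigma$ when $A_t$ is multiplied by $e^\sigma$. For $k=1$ it depends only on $A_tX(0,t-1)v_1$. In both cases \eqref{sigma} gives $d_{\rm TV}(\xi,\xi+\sigma)\le1/2$. We can thus couple two copies of $\xi$ so that they differ by $\sigma$ with probability at least $1/2$. This forces $4\operatorname{Var}\xi\ge\sigma^2/2$. Consequently,
\begin{equation}\label{var}
\sum_{s\text{ a column of }A_t}\E(\delta_sY)^2\ge\frac{\sigma^2}8.
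\end{equation}

\medskip\noindent\emph{Step 3: transversality.}
Fix $t$ with $\ell<t\le n-T-\ell$, and put $P:=X(t-1,n)$. Let $q_1,\dots,q_{k+1}$ be the Gram--Schmidt orthonormalization of the columns of $X(0,t-1)V_{k+1}$, and let $F_m:=\mathrm{span}(q_1,\dots,q_m)$. For $m\le k$, let $R_m$ be the row space of $U_mP$, which has dimension $m$ almost surely. For an $m$-dimensional space $F$ with unit $m$-vector $w$, put
\[
\theta(F):=\frac{|\Lambda^m(U_mP)w|}{\|\Lambda^m(U_mP)\|}\le1,\qquad\theta(\{0\}):=1.
\]
This is the Jacobian of the orthogonal projection $F\to R_m$. We claim that
\begin{equation}\label{trans}
\log\theta(F)\approx0
\end{equation}
whenever $F\subset F_{k+1}$ has dimension $m\le k$ and depends only on $A_1,\dots,A_{t-1}$.

By Proposition~\ref{glue}(a), there is a $(k+1)$-set $I$ that starts a linking of length $\ell$ and for which the coordinate projection $F_{k+1}\to\rr^I$ has a Jacobian $\eta$ with $\log\eta\approx0$. The singular values of this projection are at most one, so its Jacobian on $F$ is at least $\eta$. Every $m$-subset of $I$ also starts a linking. Therefore $\eta\le\|\pi_{t-1}^+w\|\le1$, and Proposition~\ref{glue}(b) proves \eqref{trans}.

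\medskip\noindent\emph{Step 4: a vector unaffected by one column.}
Let $s$ be the number of column $j$ of $A_t$. Let $W:=\{x\in F_{k+1}:x(j)=0\}$ if this space has dimension $k$, and $W:=F_k$ otherwise. In both cases, \emph{the restriction of $A_t$ to $W$ does not depend on column $s$.}

Choose a unit vector $v_*\in W$ with $U_{k-1}Pv_*=0$, that is, $v_*\perp R_{k-1}$. Define a linear form of norm at most one by
\[
L(x):=\frac{\det(UP[q_1,\dots,q_{k-1},x])}{\|\Lambda^k(UP)\|}.
\]
If $e$ is a unit vector in $R_k\cap R_{k-1}^\perp$, then block triangularity of the determinants gives
\[
|L(v_*)|=\theta(F_{k-1})\,|\langle e,v_*\rangle|,\qquad
\theta(W)=\theta(W\cap v_*^\perp)\,|\langle e,v_*\rangle|.
\]
It follows that $\theta(F_{k-1})\theta(W)\le|L(v_*)|\le1$. Also $|L(q_k)|=\theta(F_k)$. By \eqref{trans},
\begin{equation}\label{Hcontrol}
\log|L(v_*)|\approx0,\qquad H:=\log|L(q_k)/L(v_*)|\approx0.
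\end{equation}
It also follows that $\theta(W\cap v_*^\perp)\ge\theta(W)$. Hence the orthogonal projection $\Pi$ onto $R_{k-1}$ satisfies
\begin{equation}\label{stable}
\|\Pi x\|\ge\theta(W)\operatorname{dist}(x,\rr v_*),\qquad x\in W.
\end{equation}
In particular $v_*$ is unique up to sign. It is determined by $U$ and the restriction of $P$ to $W$, so it does not depend on column $s$.

Since $U_{k-1}Pv_*=0$,
\[
\det(UP[q_1,\dots,q_{k-1},v_*])=\det(U_{k-1}P[q_1,\dots,q_{k-1}])\cdot uPv_*.
\]
Substituting this into the definition of $Y$ gives
\[
Y=H+\log|uPv_*|+\log\operatorname{dist}\big(X(0,t-1)v_k,F_{k-1}\big).
\]
The last two terms do not depend on column $s$, and their sum $Y-H$ is in $L^2$. We obtain the key identity
\begin{equation}\label{key}
\delta_sY=\delta_sH.
\end{equation}

\medskip\noindent\emph{Step 5: predicting $v_*$.}
For $k=1$, the line $W$ is known at time $t-1$, and we put $\tilde v:=v_*$. For $k\ge2$, the vector $v_*$ depends on the whole future, and we approximate it using $T$ steps. Let $Q:=X(t-1,t-1+T)$. Let $\tilde v$ minimize $\|Qx\|$ over unit vectors $x\in W$, chosen as a measurable function of $W$ and the restriction of $Q$ to $W$. Then $\tilde v$ does not depend on column $s$, and $\|Q\tilde v\|\le s_k(Q)$ by the minimax principle.

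Still for $k\ge2$, let $O$ be a matrix whose rows are an orthonormal basis of the row space of $U_{k-1}X(t-1+T,n)$. The row space of $OQ$ is $R_{k-1}$, so
\[
s_{k-1}(OQ)\,\|\Pi\tilde v\|\le\|OQ\tilde v\|\le s_k(Q),
\qquad s_{k-1}(OQ)\ge\frac{\|\Lambda^{k-1}(OQ)\|}{\|\Lambda^{k-2}Q\|}.
\]
Proposition~\ref{glue}(c) says that $\log\|\Lambda^{k-1}(OQ)\|\approx\log\|\Lambda^{k-1}Q\|$. Thus $\log\|\Pi\tilde v\|$ is at most $-\Phi$ plus a controlled variable, where $\Phi:=\Phi_{k-1}(t-1,t-1+T)$. By \eqref{stable}, one of $\pm\tilde v$ is within $2\|\Pi\tilde v\|/\theta(W)$ of $v_*$. Using \eqref{trans} and \eqref{Hcontrol}, we find a controlled $\Xi$ with
\begin{equation}\label{close}
\big|\,|L(\tilde v)/L(v_*)|-1\,\big|\le e^{\Xi-\Phi}.
\end{equation}

For every $k$, define $\tilde H:=f_B(L(q_k),L(\tilde v))$ and $H':=f_B(L(q_k),L(v_*))$. By \eqref{trunc} and \eqref{Hcontrol}, $\E(H-H')^2\le e^{CK-cB}$. For $k=1$ we have $\tilde H=H'$. For $k\ge2$ we always have $|\tilde H-H'|\le2B$, and \eqref{close} gives $|\tilde H-H'|\le2e^{-B}$ on the event $\{\Xi\le B,\ \Phi>2B\}$. Lemma~\ref{time} with $h=2B+\log T$ now yields
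\begin{equation}\label{error}
\E(H-\tilde H)^2\le e^{CK-cB}+\frac{CB^2(B+\log T)}{Tg_{k-1}},
\end{equation}
where the last term is absent for $k=1$.

Let $d_*\le\min(d,e^K)$ be the largest size of a class. We choose $B$ and $T$ so that each term in \eqref{error} is at most $\sigma^2/(64d_*)$. For the first term it suffices to take
\begin{equation}\label{B}
B:=C_2\big(K+\log(1/\sigma)\big).
\end{equation}
For $k\ge2$ we have $\ell\le d^3$ and $D\ge2$, so $B\le D^C$. Put $g:=\min(1,g_{k-1})$. For the second term it then suffices to take the least multiple $T$ of $\ell$ exceeding $D^{C_3}g^{-1}\log(2/g)$. With these choices, \eqref{var} and \eqref{key} give
\begin{equation}\label{var2}
\sum_{s\text{ a column of }A_t}\E(\delta_s\tilde H_s)^2\ge\frac{\sigma^2}{32},
\end{equation}
where we now display the dependence of $\tilde H$ on $s$.

\medskip\noindent\emph{Step 6: comparison with the energy.}
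Put $s':=s$ if $k=1$. Otherwise let $s'$ be the number of the last column of $A_{t-1+T}$. Up to a common nonzero factor, $L$ sends $X(0,t-1)\sum_ia_iv_i$ to $a_ky_1+a_{k+1}y_2$. Since $f_B$ is homogeneous of degree zero, $\tilde H_s=f(\zeta(y))$ for a random function $f$ as in Lemma~\ref{circle}(b). This function is $\calf_{s'}$-measurable and does not depend on column $s$.

Thus $\E(\tilde H_s|\calf_{s'})=\int f\,d\nu_{s'}$, while $\int f\,d\nu_{s-1}$ is annihilated by $\delta_s$. Therefore
\[
\delta_s\tilde H_s=\delta_s\int f\,d(\nu_{s'}-\nu_{s-1}).
\]
By Lemma~\ref{circle}(b) and \eqref{orth},
\[
\E(\delta_s\tilde H_s)^2\le2B(\epsilon_s+\dots+\epsilon_{s'}).
\]
Insert this into \eqref{var2} and sum over the $n-T-2\ell$ admissible times $t$. Each $\epsilon_s$ occurs at most once if $k=1$, and at most $dT$ times if $k\ge2$. Using \eqref{budget} and letting $n\to\infty$, we obtain
\[
g_1\ge\frac{\sigma^2}{64B},\qquad g_k\ge\frac{\sigma_*^2}{64\,B\,d\,T}\quad(k\ge2).
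\]

For $k=1$ we have $K=4\kappa\log(M\Delta)$, so the first inequality and \eqref{B} prove Theorem~\ref{th-gap}. With $\sigma=\sigma_*$, the two inequalities give
\[
g_1\ge D^{-C_4},\qquad g_k\ge D^{-C_4}\frac{g}{\log(2/g)}\quad(k\ge2).
\]
Choose $C_5$ so large that $1\le C_5\le2^{C_5-C_4-2}$. If $g\ge D^{-C_5(k-1)}$, then $\log(2/g)\le C_5D^2$, and hence $g_k\ge D^{-C_5k}$. By induction this bound holds for all $k<\rho$. In particular the $\lambda_k$ are distinct. Together with Proposition~\ref{rank}, this proves Theorem~\ref{th-mult}. \qed

\section{An extremal pattern}\label{extremal}

\begin{proof}[Proof of Theorem~\ref{th-sharp}]
A strongly connected graph with a loop and $d\ge2$ vertices has $p=1$, $r\ge2$ and $\kappa\le2d$. The lower bound is therefore \eqref{gaussgap}. Since the gap is finite, it suffices to prove the upper bound for large $d$.

Put $m:=\lfloor d/4\rfloor$, and take two complete directed graphs with loops, each on $m$ vertices. Join them by two directed paths, one in each direction, whose interiors use up the remaining vertices and contain at least $m$ vertices each. We apply Lemma~\ref{time} with $k=1$, $M=3$ and $\ell=4d$, so that $K\le Cd\log d$. Let
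\[
\eta:=\frac{m\log d}{50},
\]
and let $T$ be the largest multiple of $\ell$ below $c_0m\eta^2$, for a small absolute constant $c_0$.

Let $X_1(a,b)$ and $X_2(a,b)$ be the products of the two full Gaussian blocks. For a standard Gaussian $z\in\rr^m$, the variable $\log\|z\|$ has mean $\bar\lambda=\frac12\log m+O(1)$ and variance at most $C/m$. Divide all matrices by $e^{\bar\lambda}$; this does not change $\Phi_1$. For an independent uniform unit vector $x$, the process $\log\|X_i(0,t)x\|$ is now a centered random walk. By Kolmogorov's inequality, it stays in $[-\eta,\eta]$ up to time $T$ with probability at least $9/10$.

The direction of $X_i(0,a)x$ is uniform and independent of $X_i(a,b)$. Its inner product with the top right singular vector of $X_i(a,b)$ has modulus below $e^{-\eta}$ with probability at most $C\sqrt m\,e^{-\eta}$. We take a union bound over $a,b$, and use Gaussian tails for the entries on the paths. With probability at least $3/4$,
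\[
e^{-2\eta}\le\|X_i(a,b)\|\le e^{3\eta}\qquad(i=1,2,\quad0\le a\le b\le T),
\]
and all normalized entries on the paths up to time $T$ have modulus at most $d^{-1/5}$. On this event, a complete traversal of a path has weight at most $d^{-m/5}=e^{-10\eta}$ in modulus.

Expand an entry of $X(0,T)$ as a sum over walks, and group the walks by the times of their complete traversals. There are at most $T^j$ groups with $j$ traversals. Each contributes a product of at most $j+1$ entries of the matrices $X_i(a,b)$, of $j$ traversal weights, and of at most two incomplete path weights of modulus at most one. The groups with $j\ge1$ thus contribute at most
\[
\sum_{j\ge1}T^je^{3\eta(j+1)-10\eta j}\le2Te^{-4\eta}.
\]
Hence $s_1(X(0,T))\le2de^{3\eta}$. Also, the submatrix of $X(0,T)$ on the two complete graphs differs from $\mathrm{diag}(X_1(0,T),X_2(0,T))$ by at most $2dTe^{-4\eta}\le\frac12e^{-2\eta}$ in norm. So $s_2(X(0,T))\ge\frac12e^{-2\eta}$.

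We have shown that $\Phi_1(0,T)\le5\eta+\log(4d)$ with probability at least $3/4$. Lemma~\ref{time}, with $h=Cd\log d$, gives
\[
\gamma_1-\gamma_2\le\frac{Cd\log d}{T}\le\frac{C}{d^2\log d}.\qedhere
\]
\end{proof}

\section{Discussion and outlook}

\paragraph{Fluctuation and communication.}
The bound in Theorem~\ref{th-gap} is a ratio. Its numerator bounds from below the variance of the logarithmic growth per step. Its denominator bounds the logarithmic cost of moving between two vertices. In Section~\ref{extremal} these quantities have orders $1/d$ and $d\log d$, and the gap has the order of their ratio.

\paragraph{Gaps in the middle of the spectrum.}
The bound $D^{-Ck}$ is polynomial in $D$ only for fixed $k$. The loss occurs in Step~5, where the previous gap is used to predict $v_*$. We do not know whether all gaps are at least $D^{-C}$.

\paragraph{Atoms and changing patterns.}
Some regularity of the entries is necessary. A product of full $2\times2$ matrices with independent uniform signs eventually vanishes, although $r=2$. We have also kept the pattern fixed in time. For randomly changing patterns, it would be natural to look for the analogues of $r$ and $p$ in the shape graph of \cite{ras}.

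\end{document}
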